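# Eighteen Control Points Suffice: Gaussian Geodesic Shooting Approximates Every Vertex Trajectory in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Piecewise-geodesic shape models were introduced to describe evolutions that a single geodesic seems unable to follow. We show that, in three dimensions and with the Gaussian kernel, a single geodesic follows all of them. Every continuous trajectory of finitely many, initially distinct, vertices on a compact time interval is a uniform limit of trajectories shot from 18 control points, whatever the number of vertices. No bound is placed on the control points or their momenta. Two control points do not suffice.

We deduce limits on inference in the shape model of Chevallier, Debavelaere and Allassonnière, with at least 18 control points, common visit times and Gaussian noise on the vertices. At every sample size, no test for a rupture has power above its level against any alternative. Moreover, for every continuous and compactly supported data density, the maximum a posteriori estimate of the noise level tends to zero.

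**Keywords** Geodesic shooting · Longitudinal data · Mixed-effects model · Universal approximation · Ensemble controllability · Impossibility of testing

## 1 Introduction

Longitudinal shape data record the same anatomical object at several visits. Mixed-effects models describe such data through a representative trajectory and individual variations around it [17]. For meshes, Bône et al. [3] obtain the representative trajectory by geodesic shooting [14]. A few control points with momenta evolve by a Hamiltonian system, and their Gaussian velocity field carries the vertices.

A tumor under treatment may shrink and then grow again. Chevallier, Debavelaere and Allassonnière [5] therefore replace the geodesic by a concatenation of geodesics, and they estimate the rupture time between them. Their consistency theory rests on a dimension count: with fewer latent variables than observed coordinates, the noiseless observations should form a negligible set. For scalar scores, their theorem assumes only three conditions on the design and the data, (H 1)–(H 3). For shapes, it adds two hypotheses on the large-parameter behavior of shooting, (H 4) and (H 5), whose verification is left open.

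It is thus natural to ask how small the set of shot trajectories really is. With one control point per vertex, a geodesic can join two given configurations [11]. With a bounded number of generators, density results are known for *controlled* systems. Agrachev and Sarychev [1] study the control of ensembles of points. Grong and Vega-Molino [8] exhibit two vector fields that move any number of landmarks to any target, and Dorsz and Glass [7] steer a vortex system with one additional vortex. In these works the control is a freely chosen function of time. Geodesic shooting has no such input, since only a finite-dimensional initial condition can be chosen. The question is closer to that of universal differential equations [4, 16], but those equations are designed for the purpose.

We prove that the standard shooting equations in $\mathbb R^3$ are universal with 18 control points. This number depends neither on the number of vertices, nor on the trajectory, nor on the accuracy. To our knowledge, no such bound was known, even for reaching a single target shape. The construction makes the geodesic generate its own control: one group of control points acts as a clock, and at each tick it rotates a strain field through an angle encoded in the initial momentum.

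Section 2 recalls the model. Section 3 proves the approximation theorem, with one construction deferred to Appendix A. Section 4 shows that ruptures cannot be tested, and that convergence of the estimator to a compact set of parameters fails under (H 1)–(H 3).

## 2 The Piecewise-Geodesic Shape Model

### 2.1 Geodesic Shooting

Let $K(x)=e^{-|x|^2/2}$ on $\mathbb R^3$. Other kernel widths reduce to this one by scaling. Control points $c=(c_j)$ and momenta $m=(m_j)$, $1\le j\le n_{cp}$, evolve by

$$
v(x)=\sum_j K(x-c_j)\,m_j,\qquad \dot c_j=v(c_j),\qquad \dot m_j=-Dv(c_j)^{\top}m_j. \tag{1}
$$

These are the geodesic equations of [3]. The conserved energy $\frac12\sum_{j,j'}K(c_j-c_{j'})\,m_j\cdot m_{j'}$ bounds $v$ in $C^1$. Hence solutions exist for all times, and distinct control points stay distinct. We write $\varphi^{c,m}_t$ for the flow of $v$ with initial data $(c,m)$. A *shape* is a point of $(\mathbb R^3)^N$, and the flow acts on it vertex by vertex.

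### 2.2 The Statistical Model

Following [5, Section 4.2], the population variable is $z=(y_R,c_R,m^1,m^2,t_R,W)$, where $W$ is the modulation matrix. The representative trajectory is

$$
\gamma_0(t)=\varphi^{c_R,m^1}_{t_R-t}(y_R)\quad(t\le t_R),\qquad \gamma_0(t)=\varphi^{c_R,m^2}_{t-t_R}(y_R)\quad(t\ge t_R).
$$

We call $z$ *rupture-free* if $m^1=-m^2$. In that case $\gamma_0$ is a single geodesic.

Each individual has random effects $(\xi^1,\xi^2,\tau)\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Its time warp is $\psi(t)=e^{\xi}(t-t_R-\tau)+t_R$, where $\xi=\xi^1$ before $t_R+\tau$ and $\xi=\xi^2$ afterwards. Its trajectory $\gamma$ is a space shift of $\gamma_0\circ\psi$, determined by $W$ and by Gaussian sources. We use only two properties of this shift:

- $\gamma=\gamma_0\circ\psi$ when $W=0$;
- for fixed random effects, $\gamma(t)$ is continuous in $z$ at every $z$ with $W=0$ and distinct control points.

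The second holds because parallel transport is an isometry, so the shifting field tends to zero with $W$.

All individuals are seen at the same times $t_1<\dots<t_k$. An observation is $(\gamma(t_j))_{j\le k}+\mathcal N(0,\sigma^2I)\in\mathbb R^{3Nk}$. We denote its law by $Q_{z,\Sigma,\sigma}$ and its density by $q(\cdot\,|\,z,\Sigma,\sigma)$. Individuals are independent given $z$.

## 3 Universality of Geodesic Shooting

**Theorem 1 (Universality)** *Let $N\ge1$ and $T>0$. Let $y=(y_1,\dots,y_N):[0,T]\to(\mathbb R^3)^N$ be continuous, with $y_1(0),\dots,y_N(0)$ distinct. For every $\varepsilon>0$ there are 18 distinct control points $c$ and momenta $m$ such that*

$$
\max_{l\le N}\ \sup_{t\in[0,T]}\ \big|\varphi^{c,m}_t(y_l(0))-y_l(t)\big|<\varepsilon .
$$

*With two control points this is false, already for $N=1$.*

Adding control points with zero momentum extends the first statement to every $n_{cp}\ge18$. The proof repeatedly uses the following standard fact.

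**Lemma 1 (Stability)** *Let $x$ solve $\dot x=F(t,x)$ on $[0,T]$. On a fixed tube around $x$, let the fields $F_n$ be measurable in $t$, bounded, and Lipschitz in space uniformly in $n$. Assume that*

$$
\sup_{t\le T}\Big|\int_0^t(F_n-F)(t',x(t'))\,dt'\Big|\to0 .
$$

*If $x_n(0)\to x(0)$, then the solutions of $\dot x_n=F_n(t,x_n)$ exist on $[0,T]$ for large $n$ and converge uniformly to $x$.*

*Proof* As long as $x_n$ stays in the tube, $|x_n-x|(t)\le o(1)+C\int_0^t|x_n-x|$. Apply Gronwall's inequality. □

### 3.1 Axial Solutions

We first let control points merge in groups of three. The limits are first-order momenta in the sense of Sommer et al. [18]; see also [6, 15] on the merging of particles.

Write $x=(w,h)\in\mathbb C\times\mathbb R$, $u=|w|^2$ and $g(h)=e^{-h^2/2}$. A *site* consists of a height $q_j\in\mathbb R$, a vertical momentum $p_j\in\mathbb R$, and a real-linear map of the horizontal plane,

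$$
\mu_jw=(a_j+\mathrm is_j)\,w+b_j\bar w,\qquad a_j,s_j\in\mathbb R,\quad b_j\in\mathbb C .
$$

We call $a_j$, $s_j$ and $b_j$ the *dilation*, *spin* and *strain* of the site. Finitely many sites define the profiles

$$
(P,A,S,B)(h)=\sum_j g(h-q_j)\,(p_j,a_j,s_j,b_j)
$$

and the velocity field

$$
v(w,h)=e^{-u/2}\Big(\big(A(h)+\mathrm iS(h)\big)w+B(h)\bar w,\ P(h)\Big). \tag{2}
$$

An *axial solution* is a solution of

$$
\begin{aligned}
&\dot q_j=P,\qquad \dot p_j=-p_jP'-2\big(a_jA'+s_jS'+\operatorname{Re}(b_j\overline{B'})\big),\\
&\dot a_j=0,\qquad \dot s_j=2\operatorname{Im}(b_j\bar B),\qquad \dot b_j=2\mathrm i\,(s_jB+Sb_j),
\end{aligned} \tag{3}
$$

where the profiles and their $h$-derivatives are evaluated at $q_j$.

**Lemma 2 (Three control points per site)** *Consider an axial solution on $[0,T]$ with $J$ sites at distinct initial heights. Its field (2) is a limit of fields of geodesics with $3J$ distinct control points. The convergence is in $C^1$ on compact sets, uniformly on $[0,T]$.*

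*Proof* For $\rho\ne0$, parametrize each group of three control points and their momenta as

$$
\big(x_0,\ \pi-(f_1+f_2)/\rho\big),\qquad (x_0+\rho e_1,\ f_1/\rho),\qquad (x_0+\rho e_2,\ f_2/\rho).
$$

The group contributes

$$
K(x-x_0)\pi+\sum_{i=1}^2\frac{K(x-x_0-\rho e_i)-K(x-x_0)}{\rho}\,f_i
$$

to $v$, and (1) becomes

$$
\dot x_0=v(x_0),\qquad \dot e_i=\frac{v(x_0+\rho e_i)-v(x_0)}\rho,\qquad \dot f_i=-Dv(x_0+\rho e_i)^\top f_i,
$$

$$
\dot\pi=-Dv(x_0)^\top\pi-\sum_i\frac{\big(Dv(x_0+\rho e_i)-Dv(x_0)\big)^\top}{\rho}f_i .
$$

All the difference quotients extend smoothly to $\rho=0$. By continuous dependence on $\rho$, it suffices to obtain the axial solution from the system at $\rho=0$. There the group contributes $K(x-x_0)\big(\pi+\mu(x-x_0)\big)$, with $\mu=\sum_if_ie_i^\top$.

Take $x_0=(0,q_j)$, $\pi=(0,p_j)$, and $e_i,f_i$ horizontal. Then $v$ has the form (2). On the axis, $v$ is vertical and $Dv=\operatorname{diag}(M,P')$, where $M(h)=\sum_jg(h-q_j)\mu_j$. The Frobenius product $\langle\mu_j,Dv\rangle$ is even in $w$, so its gradient on the axis is vertical. Such configurations are therefore invariant, and they satisfy

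$$
\dot q_j=P,\qquad\dot p_j=-p_jP'-\langle\mu_j,M'\rangle,\qquad \dot e_i=Me_i,\qquad\dot f_i=-M^\top f_i .
$$

In particular $\dot\mu_j=\mu_jM^\top-M^\top\mu_j$. Since $M^\top w=(A-\mathrm iS)w+B\bar w$, this reads

$$
\dot\mu_jw=2\mathrm i\operatorname{Im}(b_j\bar B)\,w+2\mathrm i(s_jB+Sb_j)\,\bar w .
$$

Also $\langle\mu_j,M'\rangle=2\big(a_jA'+s_jS'+\operatorname{Re}(b_j\overline{B'})\big)$. We have recovered (3).

Start from the standard horizontal basis $e_1,e_2$ and from $f_i=\mu_j(0)e_i$. Along the given axial solution, the equations for $e_i$ and $f_i$ are linear. So the solution at $\rho=0$ exists on $[0,T]$ and has the required field. □

Sites with zero spin and strain keep this property, and they are unaffected by the spins and strains of other sites. They interact through a Gaussian potential, like the singular solutions studied by Holm and Tronci [10]. Three of them can oscillate. Set

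$$
r_*=\sqrt{2\log2},\qquad f(h)=\tfrac{16}{15}\big(g(h-r_*)-g(h+r_*)\big),
$$

and note that $f>0$ on $(0,\infty)$.

**Lemma 3 (Oscillators)** *For every small $\delta>0$ and every $\nu>0$, there is an axial solution of period $2\pi/\nu$ with three sites at heights $0$ and $\pm r(t)$, without spin or strain, such that:*

1. *$r$ is maximal exactly at the multiples of the period, and $\ddot r(0)<0$;*
2. *$P(t,h)=-\delta\nu\big(f(h)\sin\nu t+O(\delta)\big)$, where the remainder and its $h$-derivative are $O(\delta)$ uniformly in $t$, $h$ and $\nu$.*

*Proof* Take heights $(-r,0,r)$, momenta $(-p,0,p)$ and dilations $(\Omega,-\Omega/4,\Omega)$. System (3) preserves this form. It reduces to Hamilton's equations in $(r,p)$ for

$$
\tfrac12\big(1-g(2r)\big)p^2+\Omega^2\big(g(r)^4-\tfrac12g(r)\big).
$$

This function has a nondegenerate minimum at $(r_*,0)$, because $g(r_*)=1/2$. The solution starting from $(r_*+\delta,0)$ is thus a small periodic oscillation, and it satisfies the first claim.

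Multiplying $p$ and $\Omega$ by the same factor rescales time, so we may prescribe the period. Linearization then gives $r=r_*+O(\delta)$ and $\dot r=-\delta\nu(\sin\nu t+O(\delta))$ over one period, hence for all $t$. The second claim follows from $g(2r_*)=1/16$ and

$$
P(t,h)=\frac{\dot r}{1-g(2r)}\big(g(h-r)-g(h+r)\big).\qquad\square
$$

### 3.2 A Control System Generated by Geodesics

Fix an oscillator from Lemma 3, with profiles $A(t,h)$ and $P(t,h)$. If the strain of its central site could be chosen freely as a function $b(t)$, a vertex would obey

$$
\dot w=e^{-u/2}A(t,h)\,w+b(t)K(x)\,\bar w,\qquad \dot h=e^{-u/2}P(t,h). \tag{4}
$$

The main step is to show that three more sites provide this freedom.

**Proposition 1 (Geodesics reproduce every control)** *Let $b:[0,T]\to\mathbb C$ be continuous. Let $x_1,\dots,x_N$ be solutions of (4) that stay in $\{h>1\}$ on $[0,T]$. For every $\varepsilon>0$, there is a geodesic with 18 distinct control points such that $|\varphi_t^{c,m}(x_l(0))-x_l(t)|<\varepsilon$ for all $l$ and all $t\in[0,T]$.*

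The proof is given in Appendix A. It remains to steer $N$ vertices with the single control $b$.

### 3.3 Simultaneous Control of the Vertices

Let $\mathcal U\subset(\mathbb R^3)^N$ be the open set of shapes for which all $u_l>4$, all $h_l>1$, and the pairs $(u_l,h_l)$ are distinct. For $b\in\{1,\mathrm i\}$, let $X^b$ be the field on $(\mathbb R^3)^N$ that moves each vertex by $\dot w=bK\bar w$, $\dot h=0$. As in [1, 8], we check a rank condition for all $N$ at once.

**Lemma 4 (Rank condition)** *At every point of $\mathcal U$, the Lie algebra generated by $X^1$ and $X^{\mathrm i}$ spans the space $\mathbb C^N$ of horizontal velocities.*

*Proof* Write $w=\sqrt u\,e^{\mathrm i\vartheta}$ and $\partial=K\partial_u$. The operators $\partial$ and $\partial_\vartheta$ commute, so

$$
\{F,G\}=\partial F\,\partial_\vartheta G-\partial_\vartheta F\,\partial G
$$

is a Poisson bracket. The map $F\mapsto X_F=\{F,\cdot\}$ preserves brackets, and the field $\dot w=bK\bar w$ equals $X_F$ for $F=u\operatorname{Im}(be^{-2\mathrm i\vartheta})$. Complexification does not change the rank. We may therefore study the complex Lie algebra $\mathcal P$ generated by $ue^{\pm2\mathrm i\vartheta}$.

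Let $\mathcal F$ be the space of functions $F(u,h)$ such that $Fe^{2\mathrm i\vartheta}\in\mathcal P$. It contains $u$. Let $\mathcal R$ be the unital algebra of functions $R(u,h)$ such that $R\mathcal F\subset\mathcal F$. For functions $F,G$ of $(u,h)$,

$$
\{Fe^{2\mathrm i\vartheta},ue^{-2\mathrm i\vartheta}\}=-2\mathrm i\,\partial(uF),\qquad \{G,Fe^{2\mathrm i\vartheta}\}=2\mathrm i\,(\partial G)Fe^{2\mathrm i\vartheta}.
$$

Hence $\partial^2(uF)\in\mathcal R$ whenever $F\in\mathcal F$. Taking $F=uR$ shows that $\mathcal R$ is stable under $\mathcal TR=\partial^2(u^2R)$. Moreover,

$$
\mathcal T(R^2)-2R\,\mathcal TR+R^2\,\mathcal T1=2(u\,\partial R)^2 .
$$

So $\mathcal R$ contains

$$
R_1=\mathcal T1=K^2(2-u)\qquad\text{and}\qquad R_2=(u\,\partial R_1)^2=K^6u^2(u-3)^2 .
$$

The ratio $-R_2/R_1^3=u^2(u-3)^2/(u-2)^3$ is strictly increasing for $u>4$, since its logarithmic derivative exceeds $2/u-1/(u-2)$. Thus $(R_1,R_2)$ determines $u$, then $K$, and then $h>0$.

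Fix a shape $(x_1,\dots,x_N)\in\mathcal U$. The algebra $\mathcal R$ separates its vertices. So it contains a function $E_l$ equal to $1$ at $x_l$ and to $0$ at the other vertices. For $d,d'\in\mathbb C$, put

$$
F=uE_l^2\big(d+d'(R_1-R_1(x_l))\big)\in\mathcal F .
$$

The pair $(F,\partial F)$ vanishes at the other vertices. At $x_l$ it takes every value in $\mathbb C^2$, because $\partial R_1\ne0$ there. Since

$$
X_{Fe^{2\mathrm i\vartheta}}=e^{2\mathrm i\vartheta}\big((\partial F)\,\partial_\vartheta-2\mathrm iF\,\partial\big),
$$

we obtain every horizontal velocity at $x_l$, with velocity zero at the other vertices. □

The next lemma is the classical approximation of Lie brackets by fast oscillations [9, 13].

**Lemma 5 (Horizontal tracking)** *Let $x^*:[0,T]\to\mathcal U$ be a smooth curve whose vertices satisfy the second equation of (4). Then $x^*$ is a uniform limit of curves that start at $x^*(0)$ and whose vertices solve (4) with a common smooth control.*

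*Proof* Let $F_0(t,x)$ be the field (4) on $(\mathbb R^3)^N$ with $b=0$. The vector $\dot x^*-F_0(t,x^*)$ is horizontal. By Lemma 4 and a partition of unity in $t$, the curve $x^*$ solves

$$
\dot x=F_0(t,x)+\sum_jd_j(t)Y_j(x),
$$

where the sum is finite, the $d_j$ are smooth, and the $Y_j$ are iterated brackets of $X^1$ and $X^{\mathrm i}$.

Write such an equation as $\dot x=F(t,x)+d(t)[X,Y](x)$, and replace its last term by

$$
\sqrt n\,\big(2d(t)\cos(nt)\,X+\sin(nt)\,Y\big).
$$

Substitute $x=\tilde x+n^{-1/2}Z$, where $Z=2d\sin(nt)X(\tilde x)-\cos(nt)Y(\tilde x)$. This gives

$$
\dot{\tilde x}=F(t,\tilde x)+\big(2d\cos(nt)\,DX+\sin(nt)\,DY\big)Z+O(n^{-1/2}),
$$

with a remainder that is $O(n^{-1/2})$ in the spatial $C^1$ norm on compact sets. The middle term has mean $d\,(DY\,X-DX\,Y)=d\,[X,Y]$ over the fast phase. By the Riemann–Lebesgue lemma and Lemma 1, the new solution converges uniformly to the old one.

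This step replaces one bracket by two shorter ones. After finitely many steps, each with arbitrarily small error, only $X^1$ and $X^{\mathrm i}$ remain. □

### 3.4 Proof of the Universality Theorem

*Proof (Theorem 1)*

*1. Placing the path.* System (1) is invariant under rigid motions. Rotate so that the initial heights are distinct, and translate so that all vertices stay in $\{u>9,\ h>2\}$. By approximation, we may assume that $y$ is smooth, with the same initial value.

Next add $t\,d_l$ to $(u_l(t),h_l(t))$, with small vectors $d_l\in\mathbb R^2$. Two of the new pairs coincide at some $t>0$ only if $d_l-d_{l'}$ lies on a certain smooth plane curve, which is a null set. So we may assume that $y(t)\in\mathcal U$ for all $t$. Denote its coordinates by $(u_l,\vartheta_l,h_l)$.

*2. Producing the vertical motion.* For $V>0$, take the oscillator of Lemma 3 with $\nu=V/\delta$. Define a curve $x^*$ by $\vartheta_l^*=\vartheta_l$ and

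$$
e^{-u_l^*/2}=e^{-u_l/2}-\frac{2\dot h_l}{Vf(h_l)}\sin\nu t,\qquad
\dot h_l^*=e^{-u_l^*/2}P(t,h_l^*),\qquad h_l^*(0)=h_l(0).
$$

For large $V$ this is well defined. We have $x^*(0)=y(0)$ and $u_l^*-u_l=O(1/V)$, uniformly in $\delta$.

Fix such a $V$. The height equation is

$$
\dot h_l^*=\Big(\frac{2\dot h_l}{f(h_l)}\sin^2\nu t-Ve^{-u_l/2}\sin\nu t\Big)f(h_l^*)+O(\delta).
$$

As $\delta\to0$, its averaged form is $\dot h=\dot h_lf(h)/f(h_l)$, which is solved by $h_l$. Lemma 1 gives $h_l^*\to h_l$ uniformly. Taking $V$ large and then $\delta$ small, we make $x^*$ as close to $y$ as we wish. In particular $x^*$ stays in $\mathcal U$.

*3. Passing to a geodesic.* Lemma 5 approximates $x^*$ by solutions of (4), which stay in $\{h>1\}$. Proposition 1 approximates these by a geodesic flow. Both steps preserve the initial shape, so the first statement follows.

*4. Two control points.* Put $r=c_1-c_2$ and $p=m_1-m_2$. By (1), $m_1+m_2$ is constant and

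$$
\dot r=(1-K(r))\,p,\qquad\dot p=2K(r)(m_1\cdot m_2)\,r .
$$

A unit vector $e$ orthogonal to $r(0)$ and $p(0)$ stays orthogonal to $r$ and $p$. Hence $e\cdot m_1=e\cdot m_2$ is constant, and $t\mapsto e\cdot\varphi_t^{c,m}(x)$ is monotone for every $x$.

Consider a path through $0,e_1,0,e_2,0,e_3,0$, where $(e_j)$ is the standard basis. Some $j$ has $|e\cdot e_j|\ge1/\sqrt3$. By monotonicity, the approximation error is at least $1/(2\sqrt3)$. □

## 4 Application to Inference in the Shape Model

Throughout this section we use the model of Section 2.2, with $n_{cp}\ge18$ and arbitrary $N,k\ge1$.

### 4.1 Ruptures Cannot Be Tested

**Theorem 2 (Density of the rupture-free model)** *Fix $\sigma>0$.*

1. *Let $t_R\in\mathbb R$, and let $\Pi$ be any probability measure on $\mathbb R^{3Nk}$. Then $\Pi*\mathcal N(0,\sigma^2I)$ is a limit of laws $Q_{z,\Sigma,\sigma}$ in which $z$ is rupture-free, has this value of $t_R$, has $W=0$ and has distinct control points. The densities converge uniformly and in $L^1$.*
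2. *Let $n\ge1$ and $\alpha\in(0,1)$. Suppose that a test based on $n$ individuals rejects with probability at most $\alpha$ for every rupture-free $z$ and every $\Sigma$. Then it rejects with probability at most $\alpha$ for every $(z,\Sigma)$.*
3. *Suppose that a confidence set for $t_R$ has coverage at least $1-\alpha$ for every $(z,\Sigma)$ with $m^1\ne-m^2$. Then, under every $(z,\Sigma)$, it contains each fixed real number with probability at least $1-\alpha$.*

The last two statements hold at every fixed parameter, however large its rupture, and even when $\sigma$ is known. They follow from the first by the argument of Bahadur and Savage [2].

*Proof* The translates of a Gaussian density are uniformly bounded and uniformly Lipschitz. Weak convergence of the noiseless laws therefore gives uniform convergence of the noisy densities, and Scheffé's lemma gives convergence in $L^1$. So it suffices to approximate $\Pi$ weakly.

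Let $Z\sim\mathcal N(0,1)$. The laws of $F(Z)$, for continuous $F=(F_1,\dots,F_k):\mathbb R\to\mathbb R^{3Nk}$, approximate every finitely supported law. They are thus weakly dense, and we may assume that $\Pi$ is one of them.

Given $\varepsilon>0$, choose $R$ with $\mathbb P(|Z|>R)<\varepsilon$. Choose $\rho>0$ so that the intervals $[t_j-\rho R,t_j+\rho R]$ are disjoint. There is a continuous path $y$, starting at an earlier time from distinct vertices, such that

$$
y(t_j-\rho x)=F_j(x)\qquad(|x|\le R,\ j\le k).
$$

By Theorem 1, a geodesic trajectory follows $y$ within $\varepsilon$. Extend it to all times. Its state at time $t_R$, together with $W=0$, defines a rupture-free $z$.

If $\tau=\rho Z$ and $\xi^1=\xi^2=0$, then $\gamma(t_j)=\gamma_0(t_j-\rho Z)$. With probability at least $1-\varepsilon$, this is vertexwise within $\varepsilon$ of $F_j(Z)$ for all $j$. Finally, take $\Sigma=\operatorname{diag}(\varepsilon',\varepsilon',\rho^2)$ and let $\varepsilon'\to0$. This proves the first statement.

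Every $Q_{z,\Sigma,\sigma}$ is a convolution of the above form. Its $n$-fold product is therefore a total variation limit of products of rupture-free laws, which proves the second statement.

For the third, fix a real number $t$ and use approximants with $t_R=t$. Perturb their $m^1$ slightly so that they have a rupture. By continuity in $z$, convergence is preserved. Under each approximant the confidence set contains $t$ with probability at least $1-\alpha$, and this passes to the limit. □

### 4.2 Degeneracy of the Maximum a Posteriori Estimator

In the Bayesian model of [5], the shared variable $z$ has law $\mathcal N(\bar z,D_{\rm pop})$, with $D_{\rm pop}$ fixed and positive definite. The parameter is $\theta=(\bar z,\Sigma,\sigma)$. The maximum a posteriori (MAP) estimator maximizes

$$
\mathcal L_n(\theta)=\pi(\Sigma,\sigma)\int\prod_{i=1}^nq(\boldsymbol y_i\,|\,z,\Sigma,\sigma)\ \mathcal N(dz;\bar z,D_{\rm pop})
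$$

over $\Theta^\omega=\{\theta:\|\bar z\|\le\omega\}$. We allow any $\omega\in[0,\infty]$ and any positive bounded prior density $\pi$. This includes the inverse Wishart priors of [5].

**Theorem 3 (Collapse of the noise estimate)** *Let $\boldsymbol y_1,\boldsymbol y_2,\dots$ be independent, with a common continuous and compactly supported density $p^*$ on $\mathbb R^{3Nk}$. Almost surely, every sequence of MAP estimators satisfies $\hat\sigma_n\to0$. In particular, it eventually leaves every compact subset of $\Theta^\omega$.*

*Proof* Let $\mathcal K$ be the support of $p^*$, and put $\mathcal L_n^*=\prod_{i\le n}p^*(\boldsymbol y_i)$.

*1. Upper bound when $\sigma\ge\sigma_0>0$.* We use a compactness argument in the style of Kiefer and Wolfowitz [12]. Each density $q(\cdot\,|\,z,\Sigma,\sigma)$ with $\sigma\ge\sigma_0$ is a mixture of translates of $\mathcal N(0,\sigma_0^2I)$. Such mixtures are uniformly bounded and equicontinuous. They give $\mathcal K$ mass at most $1-3c$, for some $c=c(\sigma_0)\in(0,1/3)$.

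By the Arzelà–Ascoli theorem, there are finitely many functions $G\ge0$ with $\int_{\mathcal K}G\le1-2c$ such that each mixture lies below one of them on $\mathcal K$. For each $G$, Markov's inequality gives

$$
\mathbb P\Big(\prod_{i\le n}G(\boldsymbol y_i)>(1-c)^n\mathcal L_n^*\Big)\le\Big(\frac{1-2c}{1-c}\Big)^n .
$$

By the Borel–Cantelli lemma, almost surely for large $n$,

$$
\sup_{\theta:\ \sigma\ge\sigma_0}\mathcal L_n(\theta)\le\|\pi\|_\infty(1-c)^n\mathcal L_n^* . \tag{5}
$$

*2. A better parameter.* Let $\Pi$ be the mixture of $p^*$ and $\mathcal N(0,I)$ with weights $1-c/2$ and $c/2$. Its density is uniformly continuous. So for small $\sigma$, the density of $\Pi*\mathcal N(0,\sigma^2I)$ exceeds $(1-c/2)p^*$ on $\mathcal K$ by a positive constant.

By Theorem 2, the same holds for some $q(\cdot\,|\,z_0,\Sigma,\sigma)$, where $z_0$ has $W=0$ and distinct control points. At $z_0$, the noiseless law is weakly continuous in $z$, so the density is continuous in the uniform norm. Hence $q(\cdot\,|\,z,\Sigma,\sigma)\ge(1-c/2)p^*$ on $\mathcal K$ for all $z$ in a neighborhood of $z_0$. This neighborhood has positive Gaussian measure, and therefore

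$$
\mathcal L_n(0,\Sigma,\sigma)\ge C\,(1-c/2)^n\mathcal L_n^*
$$

with $C>0$ independent of $n$.

Comparison with (5) shows that $\hat\sigma_n<\sigma_0$ for large $n$, almost surely. Let $\sigma_0$ run through a sequence tending to zero. □

The setting of Theorem 3 satisfies (H 2) and (H 3) of [5, Theorem 4]. It also satisfies (H 1) once $k$ exceeds the number of individual random effects. The consistency argument of [5] concludes that the estimator approaches a nonempty compact subset of $\Theta^\omega$, the compactness coming from Lemma 4 there. Theorem 3 shows that this conclusion fails for the shape model under (H 1)–(H 3). No true property of Gaussian shooting, used in place of (H 4) and (H 5), can restore it.

The failure of the dimension count can also be seen directly. For any number $\ell$ of individuals, take $W=0$, zero log-accelerations, and time shifts for which the $\ell k$ numbers $t_j-\tau_i$ are distinct. Theorem 1 then shows that the noiseless observations are dense in $\mathbb R^{3Nk\ell}$. The distance from the data to this set, which the proof in [5] needs to be almost surely positive, is identically zero.

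## 5 Discussion and Perspective

For the Gaussian kernel in three dimensions, the least number of control points that gives universality lies between 3 and 18. From 18 on, allowing ruptures does not enlarge the uniform closure of the representative trajectories. With common visit times, it does not enlarge the total variation closure of the model either.

These results concern the unrestricted model. The construction uses distant, nearly coincident control points with very large momenta. It controls the vertices, and says nothing about the deformation between them. We give no bound on the sample size at which the collapse in Theorem 3 appears, and a local algorithm such as MCMC-SAEM need not find the global maximizer. The results are thus compatible with the experiments of [5]. They show that guarantees on ruptures require further restrictions, for instance on the range of $z$ itself. Theorem 3 shows that bounding only its mean does not prevent the collapse.

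We do not determine the optimal number of control points, and we do not treat other kernels. The planar case also remains open, since the construction needs rotations about an axis.

## A Proof of Proposition 1

We build an axial solution with six sites. The upper three are a small perturbation of the given oscillator, and its central site carries a strain. The lower three form a second oscillator, the clock, at a large distance $D$. The top site of the clock carries a very large spin. This spin turns the strain only during the brief moments when the two sites are closest.

### A.1 Encoding the Control

Call the central site of the given oscillator *site 1*. If its initial momentum is changed from $0$ to $\epsilon$, its height becomes $\epsilon\zeta(t)+O(\epsilon^2)$, uniformly on $[0,T]$. The function $\zeta$ is a component of a solution of the linearized equations. It is real-analytic on $\mathbb R$, with $\zeta(0)=0$ and $\dot\zeta(0)=1$.

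For integers $j\ne j'$, the analytic function $\Delta\mapsto\zeta(j\Delta)-\zeta(j'\Delta)$ has nonzero derivative at $0$. So for all but countably many $\Delta>0$, the numbers $\zeta(j\Delta)$, $j\ge0$, are distinct. We consider only such $\Delta$.

Fix $\beta>\max|b|$. Every value of $b$ is the average of two numbers of modulus $\beta$. Assign such a pair, for the value $b(2j\Delta)$, to the two halves of $[2j\Delta,(2j+2)\Delta)$. The resulting step controls converge weakly-$*$ to $b$ as $\Delta\to0$. By Lemma 1, their trajectories converge uniformly. We may thus fix $\Delta$ and assume that $b$ has modulus $\beta$ and is constant on each interval $(j\Delta,(j+1)\Delta)$, $0\le j\le J=\lfloor T/\Delta\rfloor$.

The functions $\kappa\mapsto e^{-\kappa\zeta(j\Delta)}$, $0\le j\le J$, are analytic and linearly independent. Each nontrivial rational combination of them has at most countably many zeros. We can therefore fix $\kappa$ such that their values are linearly independent over $\mathbb Q$. The same then holds for

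$$
\Lambda_j=\frac12+\sum_{j'=1}^je^{-\kappa\zeta(j'\Delta)},\qquad0\le j\le J .
$$

By Kronecker's theorem, the ray $\{\lambda(\Lambda_0,\dots,\Lambda_J):\lambda>0\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^{J+1}$. Using Lemma 1 again, we may assume that for some $\lambda>0$,

$$
b(t)=\beta e^{\mathrm i\lambda\Lambda_j}\qquad\text{for }j\Delta<t<(j+1)\Delta. \tag{6}
$$

These approximations can be made fine enough to keep the trajectories in $\{h>1\}$. From now on $\beta,\Delta,\kappa,\lambda$ are fixed, and implied constants may depend on them. Only $D$ tends to infinity.

### A.2 The Six Sites

Take the given oscillator, and change the initial momentum of site 1 to $\kappa/D$. Take a second oscillator from Lemma 3, of period $\Delta$, and call its top site *site 2*. Translate it so that site 2 has height $-D-\chi(t)$, where $\chi(t)=r(0)-r(t)$. Thus $\chi\ge0$ vanishes exactly on $\Delta\mathbb Z$, and $\ddot\chi(0)>0$.

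Let $(q^0,p^0)$ denote the heights and momenta obtained by evolving these two triples separately, without spin or strain. Now evolve all six sites together by (3). Use the same initial heights, momenta and dilations, and set

$$
b_1(0)=\beta,\qquad s_2(0)=L:=\frac\lambda2\sqrt{\frac{D\ddot\chi(0)}{2\pi}}\ e^{D^2/2}.
$$

All other initial spins and strains are zero. At sites other than 1 and 2 they remain zero.

With $\eta=g(q_1-q_2)$, system (3) gives

$$
\begin{aligned}
\dot s_1&=-\dot s_2=2\eta\operatorname{Im}(b_1\bar b_2),\\
\dot b_1&=2\mathrm i(2s_1+\eta s_2)\,b_1+2\mathrm i\eta s_1b_2,\\
\dot b_2&=2\mathrm i(2s_2+\eta s_1)\,b_2+2\mathrm i\eta s_2b_1.
\end{aligned} \tag{7}
$$

In particular $s_2=L-s_1$.

**Lemma 6 (Decoupling)** *For large $D$, the solution exists on $[0,T]$ and satisfies*

$$
|(q,p)-(q^0,p^0)|\le D^{-2},\qquad|s_1|\le e^{-D^2/4},\qquad|b_1|\le2\beta,\qquad|b_2|\le D. \tag{8}
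$$

*Moreover, $b_1(t)\to b(t)$ for every $t\in[0,T]\setminus\Delta\mathbb Z$.*

*Proof* Work on the maximal initial subinterval of $[0,T]$ on which (8) holds. There

$$
q_1-q_2=D+\chi+\kappa\zeta/D+O(D^{-2}),
$$

so that

$$
2L\eta=\lambda\sqrt{\frac{D\ddot\chi(0)}{2\pi}}\,\exp\Big(-D\chi-\frac{\chi^2}2-\kappa\zeta+O(1/D)\Big)=O(\sqrt D). \tag{9}
$$

Hence $\eta|s_2|=O(\sqrt D)$. Sites in different triples are at distance $D+O(1)$, so the values of $g$ and $g'$ between them are $O(e^{-D^2/3})$.

The first equation of (7) gives $s_1=O(De^{-D^2/3})$. In the other two equations, the first term is a rotation and does not change the modulus. Therefore

$$
|b_1(t)|\le\beta+2\int_0^t\eta|s_1b_2|=\beta+o(1),\qquad|b_2(t)|\le2\int_0^t\eta|s_2b_1|=O(\sqrt D).
$$

The equations for $(q,p)$ differ from those of the separate triples in two ways. First, the cross terms involving momenta and dilations are $O(e^{-D^2/3})$. Second, since $g'(0)=0$, spins and strains contribute only a force between sites 1 and 2, of size

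$$
2\,|g'(q_1-q_2)|\,\big|s_1s_2+\operatorname{Re}(b_1\bar b_2)\big|=O\big(D^{3/2}e^{-D^2/4}\big).
$$

The separate equations are translation invariant, and their momenta and dilations are bounded. Their Lipschitz constant near $(q^0,p^0)$ is thus independent of $D$. Gronwall's inequality gives

$$
|(q,p)-(q^0,p^0)|=O\big(D^{3/2}e^{-D^2/4}\big).
$$

For large $D$, all four bounds in (8) are strictly improved. They also keep the solution in a compact set for each fixed $D$. The solution and the bounds therefore extend to $[0,T]$.

By (7) and (8), $\dot b_1=2\mathrm iL\eta\,b_1+o(1)$ uniformly on $[0,T]$. Since $L\eta$ is real,

$$
b_1(t)=\beta\exp\Big(\mathrm i\int_0^t2L\eta\Big)+o(1).
$$

Apply Laplace's method to (9). Each interior zero $j'\Delta$ of $\chi$ contributes $\lambda e^{-\kappa\zeta(j'\Delta)}$ to the limit of the integral, and the endpoint $0$ contributes $\lambda/2$. For $j\Delta<t<(j+1)\Delta$, the integral thus tends to $\lambda\Lambda_j$. This is the phase in (6). □

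### A.3 Convergence of the Flows

*Proof (Proposition 1)* Consider the field (2) of the six sites on the half-space $\{h\ge1\}$. By (8), $q_2\le-D+D^{-2}$. The contribution of the large spin $s_2$ therefore has $C^1$ norm

$$
O\big(LD\,g(D+1-D^{-2})\big)=O\big(D^{3/2}e^{-D}\big).
$$

The other contributions of the lower triple tend to zero in $C^1$, and so does that of $s_1$. The heights and momenta of the upper triple converge uniformly to those of the given oscillator. Finally, $b_1$ is bounded and converges almost everywhere to $b$.

The fields are thus bounded in $C^1$ on the half-space, uniformly in $t$ and $D$. For almost every $t$ they converge there to the field (4). By dominated convergence and Lemma 1, their flow lines from the points $x_l(0)$ converge uniformly to the solutions of (4).

Fix $D$ large enough. Lemmas 2 and 1 replace the six sites by 18 distinct control points, with an arbitrarily small further error. □

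## References

1. A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. arXiv:1907.00905, 2019.
2. R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.
3. A. Bône, O. Colliot, and S. Durrleman. Learning distributions of shape trajectories from longitudinal datasets: a hierarchical model on a manifold of diffeomorphisms. In *Computer Vision and Pattern Recognition*, 2018.
4. O. Bournez and A. Pouly. A universal ordinary differential equation. *Logical Methods in Computer Science*, 16(1), 2020.
5. J. Chevallier, V. Debavelaere, and S. Allassonnière. A coherent framework for learning spatiotemporal piecewise-geodesic trajectories from longitudinal manifold-valued data. *SIAM Journal on Imaging Sciences*, 14(1):349–388, 2021. Statement numbers refer to the manuscript version.
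6. C. J. Cotter, D. D. Holm, H. O. Jacobs, and D. M. Meier. A jetlet hierarchy for ideal fluid dynamics. *Journal of Physics A*, 47, 2014.
7. J. Dorsz and O. Glass. Exact controllability of the vortex system by means of a single vortex. arXiv:2209.06483, 2022.
8. E. Grong and S. Vega-Molino. Controllability of shapes through landmark manifolds. arXiv:2403.08090, 2024.
9. G. W. Haynes and H. Hermes. Nonlinear controllability via Lie theory. *SIAM Journal on Control*, 8, 1970.
10. D. D. Holm and C. Tronci. Geodesic flows on semidirect-product Lie groups: geometry of singular measure-valued solutions. arXiv:0807.3635, 2008.
11. S. C. Joshi and M. I. Miller. Landmark matching via large deformation diffeomorphisms. *IEEE Transactions on Image Processing*, 9(8):1357–1370, 2000.
12. J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27, 1956.
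13. W. Liu. An approximation algorithm for nonholonomic systems. *SIAM Journal on Control and Optimization*, 35, 1997.
14. M. I. Miller, A. Trouvé, and L. Younes. Geodesic shooting for computational anatomy. *Journal of Mathematical Imaging and Vision*, 24(2):209–228, 2006.
15. D. Mumford and P. W. Michor. On Euler's equation and 'EPDiff'. arXiv:1209.6576, 2012.
16. L. A. Rubel. A universal differential equation. *Bulletin of the American Mathematical Society*, 4, 1981.
17. J.-B. Schiratti, S. Allassonnière, O. Colliot, and S. Durrleman. A Bayesian mixed-effects model to learn trajectories of changes from repeated manifold-valued observations. *Journal of Machine Learning Research*, 18(133):1–33, 2017.
18. S. Sommer, M. Nielsen, S. Darkner, and X. Pennec. Higher-order momentum distributions and locally affine LDDMM registration. *SIAM Journal on Imaging Sciences*, 6(1), 2013.
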